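# Universal Faces and Rank Lower Bounds for Feasible Singular Values in the Tensor Train Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared tensor train (TT-)singular values of all tensors of given size and unit norm form a rational polytope. Krämer showed that its inequalities decouple into conditions on neighboring pairs, and listed the extreme rays for pairs in a special case. We determine how complicated the faces become beyond that case.

For each fixed mode size $m\ge2$, every rational polytope is affinely isomorphic to such a face, for tensors whose order is polynomial in the size of its inequality description. In dimension $k$, TT-ranks of at most $\frac{m+1}{2}k+2m+1$ suffice, regardless of the number of facets. Conversely, for $k\ge 2$, some rational polytopes require rank at least $\frac{m+1}{2}k+1$, whatever the order. For fixed $m,k\ge2$ and bounded rank, the order in our construction is optimal in the worst case up to a constant factor. In particular, every rational polygon occurs for $2\times\dots\times2$ tensors of TT-rank at most $8$.

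## 1 Introduction

Fix $\mathbb K\in\{\mathbb R,\mathbb C\}$ and a mode size $m\ge2$, and consider a tensor $A\in\mathbb K^{m\times\dots\times m}$ of order $d$. The tensor train format [17] is governed by the matricizations
$$A^{(\{1,\dots,\mu\})}\in\mathbb K^{m^\mu\times m^{d-\mu}},\qquad \mu=0,\dots,d .$$
We write $\lambda^{(\mu)}(A)$ for the *squared* singular values of the $\mu$-th one and call them the spectrum at *bond* $\mu$. Spectra are regarded as elements of the cone $\mathcal D$ of weakly decreasing, nonnegative sequences with finitely many nonzero entries. The number of these entries is denoted by $\deg$. Thus $\deg\lambda^{(\mu)}$ is the $\mu$-th TT-rank, and $\lambda^{(0)}=\lambda^{(d)}=(\|A\|_F^2,0,\dots)$.

**Definition 1.1** (TT-cone and TT-polytope). *Let*
$$\mathcal C_{m,d}:=\{(\lambda^{(0)}(A),\dots,\lambda^{(d)}(A))\mid A\in\mathbb K^{m\times\dots\times m}\},$$
*and let $\mathcal P_{m,d}$ be the subset obtained from tensors with $\|A\|_F=1$.*

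By a theorem of Krämer [14], $\mathcal C_{m,d}$ is a rational polyhedral cone, independent of $\mathbb K$. Hence $\mathcal P_{m,d}$ is a rational polytope. The *rank* of a face is the largest TT-rank that occurs among its points.

### 1.1 Inequalities and vertices

The inequalities of $\mathcal C_{m,d}$ are local: each involves only two neighboring bonds. For small ranks, the vertices are understood as well. If all ranks are at most $m$, then the spectra are unrelated except for their common sum [14, Theorem 3.4], and one obtains a product of simplices. If one of two neighboring ranks is at most $m$, then the cone of that pair has about $m^4/6$ extreme rays. They are generated by integer vectors with entries at most $m^2$ and at most two distinct positive values in each spectrum [14, Corollary 5.10].

It is natural to ask whether some description of this kind persists for the entire train, at least for bounded ranks. We show that it does not, and locate the rank at which all restrictions on the shape of $k$-dimensional faces disappear.

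### 1.2 Overview of results

By enclosing it in a simplex and passing to barycentric coordinates, any rational polytope of dimension $k$ can be brought to the form
$$P=\Big\{u\in\mathbb R^n\ \Big|\ u\ge0,\ \sum_ju_j=1,\ Bu\ge0\Big\},\qquad B\in\mathbb Z^{f\times n},\quad n=k+1. \tag{1.1}$$
We prove that $P$ is affinely isomorphic to a face of $\mathcal P_{m,d}$, where $d$ is polynomial in the size of $B$ for fixed $m$ (Theorem 4.4). Up to affine isomorphism, the faces of the polytopes $\mathcal P_{m,d}$, $d\in\mathbb N$, are therefore exactly the rational polytopes. In this sense, the structure theorem of [14] cannot be improved for any $m\geq 2$.

The rank of the face depends only on $m$ and $k$. Let $\rho(m,k)$ be the least $r$ such that every rational polytope of dimension $k$ is affinely isomorphic to a face of rank at most $r$ of some $\mathcal P_{m,d}$. Theorems 4.4 and 5.3 give
$$\frac{m+1}{2}\,k+1\ \le\ \rho(m,k)\ \le\ \frac{m+1}{2}\,k+2m+1,\qquad m,k\ge2. \tag{1.2}$$
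For fixed $m$, $k\geq2$ and bounded rank, we also give a worst-case lower bound on $d$ that matches the construction up to a constant factor (Theorem 5.4). As further consequences, the spectra of vertices of bounded rank run through all rational points of a simplex as $d$ varies, and counting the vertices of a face is #P-hard (Corollary 4.5).

### 1.3 Related results

The feasibility of prescribed singular values was introduced for the Tucker format by Hackbusch and Uschmajew [11]. For one pair of neighboring bonds, it is a quantum marginal problem whose inequalities were derived by Daftuar and Hayden [6]. The special case mentioned above was settled in [15]. Krämer [14] decoupled the train into pairs and described these through honeycombs [13].

The cone of a pair is also the moment cone of a quiver. Inequalities, faces and membership algorithms for quiver cones are treated in [1, 8, 5]. These works do not address the gluing of several such cones along common spectra, which is the source of universality here. Vertices of fiber products of polytopes are studied in a different setting in [12].

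Our statement is modeled on the universality theorems for traveling salesman polytopes [3], three-way transportation polytopes [7] and local marginal polytopes [18]. There, variables can be wired together rather freely. In a train, only neighboring spectra interact, and each must remain sorted. We are not aware of an earlier universality theorem for TT-singular values, or of an earlier bound as in (1.2).

Several tools are borrowed. The inequalities in Lemma 2.3 are Krämer's. The basic move in Section 3 is the tree rotation familiar from Thompson's groups [4]. We undo each computation after use, as in reversible computing [2]. Lemma 5.1 uses the standard relation between the differential of a moment map and the stabilizer [10].

### 1.4 Outline of the article

Section 2 describes a family of faces by linear equations. In Section 3, we use them to carry a vector along the train and to apply linear maps to it. Section 4 turns this into the universality theorem. The lower bounds on rank and order follow in Section 5.

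## 2 Faces given by balanced stars

A *core* $N$ is a list of $m$ matrices $N(1),\dots,N(m)$ of equal size, its *slices*. Its left and right *Gram matrices* are
$$\sum_iN(i)N(i)^H\qquad\text{and}\qquad\sum_iN(i)^HN(i).$$
Let $\mathcal F_m$ be the set of pairs $(\alpha,\beta)\in\mathcal D\times\mathcal D$ that occur as their eigenvalues, padded with zeros. Let $\mathcal F_{m,r}$ be the subset with $\deg\alpha,\deg\beta\le r$.

The set $\mathcal F_m$ is symmetric in $\alpha$ and $\beta$, and both have the same sum. By unitary changes of bases, a nonzero pair is realized by a core of size $\deg\alpha\times\deg\beta$ with diagonal Gram matrices. We use the following result.

**Theorem 2.1** (Decoupling [14, Corollaries 2.9 and 5.1, Theorems 2.10 and 4.8]). *Each $\mathcal F_{m,r}$ is a rational polyhedral cone, independent of $\mathbb K$. An element $\lambda\in\mathcal D^{d+1}$ lies in $\mathcal C_{m,d}$ if and only if $\deg\lambda^{(0)},\deg\lambda^{(d)}\le1$ and $(\lambda^{(\mu-1)},\lambda^{(\mu)})\in\mathcal F_m$ for $\mu=1,\dots,d$.*

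We refer to the pair of bonds $\mu-1,\mu$ as *step* $\mu$, and abbreviate $\alpha(I):=\sum_{i\in I}\alpha_i$.

**Definition 2.2** (Stars). *Let $w$ be an infinite word in the letters $\mathsf S$ (split) and $\mathsf J$ (join). It divides the indices of $\alpha$ into consecutive intervals $I_1,I_2,\dots$, and those of $\beta$ into consecutive intervals $I'_1,I'_2,\dots$, where*
$$(|I_t|,|I'_t|)=(1,m)\ \text{ if }w_t=\mathsf S,\qquad(|I_t|,|I'_t|)=(m,1)\ \text{ if }w_t=\mathsf J.$$
*The pair $(I_t,I'_t)$ is the $t$-th star. It is balanced if $\delta_t:=\alpha(I_t)-\beta(I'_t)$ vanishes.*

For example, for $m=2$, the word $\mathsf J\mathsf S\cdots$ gives $\delta_1=\alpha_1+\alpha_2-\beta_1$ and $\delta_2=\alpha_3-\beta_2-\beta_3$. The next lemma is [14, Corollary 5.5] in this notation. We include a short proof.

**Lemma 2.3** (Star inequalities). *For $(\alpha,\beta)\in\mathcal F_m$ and every word $w$,*
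$$\sum_{t:\,w_t=\mathsf S}\delta_t\le0\qquad\text{and}\qquad\sum_{t:\,w_t=\mathsf J}\delta_t\ge0 .$$

*Proof.* The two inequalities are equivalent, since $\sum_t\delta_t=0$. They are interchanged by swapping $\alpha$ with $\beta$ and $\mathsf S$ with $\mathsf J$, so we may assume $w_1=\mathsf J$.

We use induction on $\deg\alpha+\deg\beta$, the zero pair being trivial. Take a core with diagonal Gram matrices and delete the first column of each slice. The resulting pair $(\alpha',\beta')$ has smaller total degree, and $\beta'_j=\beta_{j+1}$. The left Gram matrix has changed by a matrix of rank at most $m$, so Weyl's inequality gives $\alpha'_i\ge\alpha_{i+m}$. For $t\ge2$, the number $\delta_t$ is therefore at most the corresponding number for $(\alpha',\beta')$ and the word $w_2w_3\cdots$. The first inequality follows from the induction hypothesis. ∎

**Definition 2.4** (Patterns). *A pattern consists of a word for each step $\mu=1,\dots,d$, together with a set of equations of the types $\lambda^{(\mu)}_i=\lambda^{(\mu)}_{i+1}$ and $\lambda^{(\mu)}_i=0$ that includes $\lambda^{(0)}_2=\lambda^{(d)}_2=0$. A solution is an element $\lambda\in\mathcal D^{d+1}$ that satisfies these equations and for which all stars are balanced.*

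**Proposition 2.5** (Patterns define faces). *The solutions of a pattern form a face of $\mathcal C_{m,d}$.*

*Proof.* A balanced star $\alpha_1=\beta_1+\dots+\beta_m$ is realized by the $1\times m$ slices $N(i)=\sqrt{\beta_i}\,e_i^T$. A join is realized by transposition. Direct sums of such cores and Theorem 2.1 show that every solution lies in $\mathcal C_{m,d}$.

Now fix a step with word $w$. Lemma 2.3, applied to $w_1\cdots w_t\mathsf J\mathsf J\cdots$ and to $w_1\cdots w_t\mathsf S\mathsf S\cdots$, gives the valid inequalities
$$\sum_{q\le t,\ w_q=\mathsf S}\delta_q\le0,\qquad\sum_{q\le t,\ w_q=\mathsf J}\delta_q\ge0,\qquad t=1,2,\dots$$
All of them are tight if and only if all stars are balanced. The remaining equations of the pattern also express that valid inequalities are tight. ∎

## 3 Registers and moves

Let $n\ge1$. We consider *states* $x=(x_{-1},x_0,x_1,\dots,x_n)\in\mathbb R^{n+2}$, whose entries we call *registers*. Put
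$$\mathcal L:=\{x\mid x_{i-1}\ge m\,x_i\text{ for }0\le i\le n,\ x_n\ge0\},\qquad M:=m^2,\qquad c:=1-\tfrac1M,$$
and
$$r_n:=m\Big\lceil\frac{n+2}2\Big\rceil+\Big\lfloor\frac{n+2}2\Big\rfloor .$$

**Definition 3.1** (Moves and walks). *For $0\le i\le n$, the linear map $U_i$ acts by*
$$(x_{i-1},x_i)\mapsto(x_{i-1}+c\,x_i,\ x_i/M)$$
*and fixes the other registers. The maps $U_i^{\pm1}$ are called moves. For a walk $g=(g_1,\dots,g_\ell)$, that is, a sequence of moves, let*
$$\mathcal L(g):=\{x\mid x,\ g_1x,\ g_2g_1x,\ \dots,\ g_\ell\cdots g_1x\in\mathcal L\}.$$

Moves preserve the sum of the registers. The *reverse* of a walk applies the inverse moves in the opposite order.

**Proposition 3.2** (Walks define faces). *Let $g$ be a walk of length $\ell$, and let $h:=\lceil\log_mr_n\rceil$. For some $d\le4\ell+2h+2$, there is an injective linear map $x\mapsto\lambda$ that sends $\mathcal L(g)$ onto a face of $\mathcal C_{m,d}$ of rank at most $r_n$. It satisfies $\lambda_1^{(0)}=\sum_ix_i$. The spectrum $\lambda^{(h)}$ is an injective linear function of $x$ that does not depend on $g$.*

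*Proof.* A *layout* of $x$ is obtained by listing the registers in order, replacing some of them by $m$ copies of $x_i/m$, and appending zeros. These registers are called *spread* and the others *single*. In the two *alternating* layouts, exactly the even or exactly the odd registers are spread. Both have length at most $r_n$.

If $x\in\mathcal L$, then all its layouts lie in $\mathcal D$. Conversely, if both alternating layouts lie in $\mathcal D$, then $x\in\mathcal L$, because in one of them $x_{i-1}/m$ directly precedes $x_i$.

We build a pattern whose inner bonds carry layouts. At each such bond, we impose that the entries of a spread register are equal and that all entries beyond the layout vanish. There are two kinds of steps.

*Idle step.* Use the letter $\mathsf S$ for each single register and $\mathsf J$ for each spread one. The equations say that the next bond carries the same state, with single and spread exchanged.

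*Half move at $i$.* Suppose register $i-1$ is single and register $i$ is spread. Use the letters $\mathsf J\mathsf S$ on their $m+1$ entries, keep register $i-1$ single and register $i$ spread, and let all other registers idle. The equations say
$$\Big(x_{i-1},\frac{x_i}m,\dots,\frac{x_i}m\Big)\ \longmapsto\ \Big(x_{i-1}+\frac{m-1}{m}x_i,\ \frac{x_i}{m^2},\dots,\frac{x_i}{m^2}\Big).$$
This is an invertible linear map of the state.

Starting from the alternating layout in which register $i$ is spread, two half moves apply $U_i$ and restore that layout. The same two steps, read backwards, apply $U_i^{-1}$. The layout in between has the same length as the other alternating layout. Its state lies on the segment between the states at both ends, so it belongs to $\mathcal L$ if they do.

Now begin at bond $h$ with the layout of $x$ in which the even registers are spread. At each of the $\ell+1$ states of the walk, insert one or two idle steps, so that both alternating layouts occur and the last one suits the next move. Perform each move by two steps as above.

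Finally, prepend $h$ steps with the word $\mathsf S\mathsf S\cdots$ and append $h$ steps with the word $\mathsf J\mathsf J\cdots$. Read outwards, each of these replaces a sequence by its sums over consecutive blocks of length $m$. This preserves $\mathcal D$, does not increase the length, and leaves a single entry after $h$ steps.

The equations of this pattern determine all entries as linear functions of $x$. By the above, the resulting sequences all lie in $\mathcal D$ if and only if $x\in\mathcal L(g)$. Proposition 2.5 completes the proof. ∎

For example, for $m=2$, a move acts on three consecutive entries as
$$(a,\ b/2,\ b/2)\ \mapsto\ (a+b/2,\ b/4,\ b/4)\ \mapsto\ (a+3b/4,\ b/8,\ b/8).$$

## 4 Universality of faces

The registers $x_1,\dots,x_n$ will hold the point that is to be tested, and $x_0$ will serve as an accumulator. The register $x_{-1}$ only supplies and absorbs mass. We compute a linear form in the accumulator, and then shrink the accumulator until the constraint $x_0\ge mx_1$ tests the sign of that form.

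### 4.1 Evaluation of linear forms

We use the constants
$$\tau:=(M-1)c=\frac{(M-1)^2}{M},\qquad Q:=M^{M-1},\qquad R:=m^5Q=mM^{M+1}.$$
For $y\in\mathbb R^n$, with the convention $y_{n+1}=0$, define
$$\mathcal Y:=\{y\mid y_j\ge2m^3y_{j+1},\ j=1,\dots,n\},\qquad\Sigma(y):=(m+1)MR\,y_1+\sum_jy_j.$$
For $y\in\mathcal Y$, we have $y\ge0$ and $\sum_{i\ge j}y_i\le2y_j$. We write $[a,y]$ for the state with $x_0=a$, $(x_1,\dots,x_n)=y$ and total sum $\Sigma(y)$.

**Lemma 4.1** (Safe states). *Let $y\in\mathcal Y$, and let $x$ have total sum $\Sigma(y)$. Then $x\in\mathcal L$, provided that*
$$\frac{y_j}M\le x_j\le2y_j\quad(1\le j\le n),\qquad\sum_{j\ge1}x_j\le\sum_jy_j,\qquad mx_1\le x_0\le MR\,y_1 .$$

*Proof.* We have $x_n\ge0$, and $x_j\ge y_j/M\ge2m\,y_{j+1}\ge m\,x_{j+1}$ for $1\le j<n$. Moreover, $x_{-1}\ge(m+1)MR\,y_1-x_0\ge m\,x_0$. ∎

**Lemma 4.2** (Addition). *Let $1\le j\le n$ and $\psi_j:=\sum_{i\le j}c^{i-1}y_i$. There is a walk $T_j$ of length $2j+2$ that maps $[a,y]$ to $[a+\tau\psi_j,y]$ for all $a$ and $y$. If $y\in\mathcal Y$, and both $a$ and $a+\tau\psi_j$ lie in the interval*
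$$W:=[\,2m^3y_1,\ 2R\,y_1\,],$$
*then all states along the walk lie in $\mathcal L$.*

*Proof.* First apply $U_j,U_{j-1},\dots,U_2$ in this order. Afterwards $x_1=\psi_j$. Next apply $U_0,U_1,U_0^{-1},U_1^{-1}$, which act on $(x_0,x_1)$ as
$$(a,\psi_j)\mapsto\Big(\frac aM,\psi_j\Big)\mapsto\Big(\frac aM+c\psi_j,\frac{\psi_j}M\Big)\mapsto\Big(a+Mc\psi_j,\frac{\psi_j}M\Big)\mapsto(a+\tau\psi_j,\psi_j).$$
Finally, reverse the first part.

Throughout, a register $x_i$ with $i\ge1$ equals $y_i$, or $\sum_{q=i}^jc^{q-i}y_q$, or the latter divided by $M$. For $y\in\mathcal Y$, it thus lies between $y_i/M$ and $2y_i$. The sum of these registers never exceeds its initial value. The accumulator is at least $a/M\ge2my_1\ge mx_1$, and at most $a+\tau\psi_j+c\psi_j\le(2R+2)y_1\le MRy_1$. Hence Lemma 4.1 applies. ∎

**Lemma 4.3** (Sign test). *Let $\varphi(y)=\sum_jb_jc^{j-1}y_j$ with integers $|b_j|<Q^p$, where $p\geq1$. There are a number $\kappa>0$ and a walk of length $O_m(pn^2)$ that maps*
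$$[Ry_1,\ y]\ \longmapsto\ [my_1+\kappa\,\varphi(y),\ y]$$
*for all $y$. If $y\in\mathcal Y$ and $\varphi(y)\ge0$, then all states along the walk lie in $\mathcal L$.*

*Proof.* Write the accumulator as $a=Ry_1+z$. We use two operations on $z$, both of which restore $y$.

(i) *Contraction.* By the binomial theorem, $(M-1)^2$ divides $Q-1$. Therefore
$$\eta:=\frac{R(Q-1)}{\tau Q}=m^5M\,\frac{Q-1}{(M-1)^2}$$
is an integer. Apply $U_0$ exactly $M-1$ times, and then $T_1$ exactly $\eta$ times. This maps $a$ to $a/Q+\eta\tau y_1$, that is, $z$ to $z/Q$.

(ii) *Increment.* The walk $T_j$, followed by the reverse of $T_{j-1}$, adds $\tau c^{j-1}y_j$ to $z$. Here $T_0$ is the empty walk. The reverse of this operation subtracts the same amount.

Expand $b_j=\sum_{t=0}^{p-1}b_{j,t}Q^t$ with integers $|b_{j,t}|\le Q-1$, and start from $z=0$. In round $t=0,\dots,p-1$, contract once and then add $\tau\sum_jb_{j,t}c^{j-1}y_j$ by increments. Each round takes $O_m(n^2)$ moves. This is Horner's scheme, and it ends with $z=\tau Q^{1-p}\varphi(y)$.

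Finally, apply $U_0$ another $M+1$ times. Since $R=mM^{M+1}$, the accumulator becomes $my_1+\kappa\varphi(y)$ with $\kappa=\tau Q^{1-p}M^{-M-1}$.

Now let $y\in\mathcal Y$. We claim that $|z|\le2\tau Qy_1$ after each contraction and each increment. Indeed, given this bound, a contraction leaves $|z|\le2\tau y_1$, and the increments of one round contribute at most $\tau(Q-1)\sum_jy_j\le2\tau(Q-1)y_1$.

Between the two parts of an increment, we have $|z|\le2\tau(Q+1)y_1\le4MQy_1$. Within a contraction, the accumulator first decreases to $a/Q$, and the walks $T_1$ then raise it to its new value. So before and after each walk $T_j$, each reversed $T_j$ and each separate move $U_0$ of the $p$ rounds, the accumulator lies between
$$\frac{R-4MQ}{Q}\,y_1=(m^5-4m^2)\,y_1\ge2m^3y_1\qquad\text{and}\qquad(R+4MQ)\,y_1\le2Ry_1 .$$
It thus lies in $W$, and Lemmas 4.1 and 4.2 cover all states of the $p$ rounds. If $\varphi(y)\ge0$, then the accumulator stays between $my_1$ and $2Ry_1$ during the last $M+1$ moves, so Lemma 4.1 covers these as well. ∎

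### 4.2 Rational polytopes as faces

**Theorem 4.4** (Universality). *Let $m\ge2$, and let $P\subset\mathbb R^n$ be as in (1.1), where the entries of $B\in\mathbb Z^{f\times n}$ have at most $L$ bits. Then $P$ is affinely isomorphic to a face of $\mathcal P_{m,d}$ of rank at most $r_n$, for some*
$$d=O_m\big(n^2(f+n)(L+n)\big).$$
*Under this isomorphism, the spectrum at bond $\lceil\log_mr_n\rceil$ is an injective rational linear function of $u$ that depends only on $m$ and $n$.*

For $n=k+1$, we have $r_n\le\frac{m+1}2k+2m+1$, which is the upper bound in (1.2).

*Proof.* *Coordinates.* Put $v_j:=y_j-2m^3y_{j+1}$, so that $y_j=\sum_{i\ge j}(2m^3)^{i-j}v_i$. Then $\Sigma(y)=\sum_j\omega_jv_j$ with positive integers $\omega_j$ of $O_m(n)$ bits. We identify $y$ with $u$ through $u_j:=\omega_jv_j$. In these coordinates,
$$\mathcal Y=\{u\ge0\},\qquad\Sigma(y)=\sum_ju_j .$$
The $n+f$ linear forms $u_j$ and $(Bu)_i$ have integer coefficients in $y$ of $L+O_m(n)$ bits. After multiplication by $(M-1)^{n-1}$, each has the shape required in Lemma 4.3, with $p=O_m(L+n)$.

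*The walk.* Call a walk followed by its reverse an *excursion*. It returns every state to itself. Let $g$ be the concatenation of the excursions along

1. the move $U_0$, repeated $M+1$ times;
2. the single move $U_0^{-1}$;
3. the walk of Lemma 4.3, for each of the $n+f$ forms.

Its length is $O_m(n^2(f+n)(L+n))$.

*The face.* The turning points of the first two excursions show that every $x\in\mathcal L(g)$ satisfies
$$x_0\ge R\,x_1,\qquad x_{-1}+x_0\ge(m+1)M\,x_0 .$$
Let $F$ be the face of $\mathcal L(g)$ on which both inequalities are tight. Tightness means precisely that $x=[Ry_1,y]$, where $y=(x_1,\dots,x_n)$.

Suppose $[Ry_1,y]\in\mathcal L(g)$. The constraint $x_0\ge mx_1$ at the turning points of the remaining excursions gives $u\ge0$ and $Bu\ge0$.

Conversely, suppose $u\ge0$ and $Bu\ge0$. Then $y\in\mathcal Y$. The first two excursions stay in $\mathcal L$ by Lemma 4.1, since the accumulator stays between $my_1$ and $MRy_1$. The others do so by Lemma 4.3.

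Hence $F$ is linearly isomorphic to $\{u\ge0\mid Bu\ge0\}$. Proposition 3.2 maps $F$ onto a face of $\mathcal C_{m,d}$ on which $\lambda_1^{(0)}=\sum_ju_j$. Setting this quantity equal to $1$ proves the theorem. ∎

For example, polygons correspond to $n=3$ and $r_3=3m+2$. So every rational polygon is affinely isomorphic to a face of rank at most $8$ of some $\mathcal P_{2,d}$.

**Corollary 4.5** (Vertices). *Fix $m\ge2$.*

1. *For every $k\geq 0$, there are a bond $h$ and a $k$-dimensional rational simplex in $\mathcal D$ such that each rational point of the simplex is the spectrum $\lambda^{(h)}$ of a vertex of rank at most $r_{k+1}$ of some $\mathcal P_{m,d}$.*
2. *Given $d$ and a pattern, it is #P-hard to count the vertices of the corresponding face of $\mathcal P_{m,d}$.*

*Proof.* For the first statement, apply Theorem 4.4 to polytopes (1.1) that consist of a single rational point.

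For the second, note that the two equations defining $F$ above are of the form $x_{i-1}=mx_i$ for states along the walk. They therefore equate neighboring entries of a layout, and the face is given by a pattern. Up to stars that involve only zero entries, this pattern has polynomial size and can be written down in polynomial time. Counting the vertices of a polytope given by rational inequalities is #P-hard [9, 16]. ∎

## 5 Lower bounds

In the construction, each dimension is carried across a step by one star, which occupies $m+1$ entries of the two spectra. We now show that no face can be substantially more economical, whether or not it comes from a pattern.

### 5.1 Local freedom of pairs

The main point is that small diagonal blocks of a core can exchange mass freely. Together they impose only one condition.

**Lemma 5.1** (Number of local conditions). *Let $(\alpha,\beta)\in\mathcal F_m$ be nonzero. There is a partition $K_1,\dots,K_s$ of $\{1,\dots,\deg\alpha\}$ with*
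$$\deg\alpha+\deg\beta\ \ge\ (m+1)(s-1)+2 \tag{5.1}$$
*and the following property. If $\xi\in\mathbb R^{\deg\alpha}$ is sufficiently small, $\xi(K_1)=\dots=\xi(K_s)=0$ and $\alpha+\xi\in\mathcal D$, then $(\alpha+\xi,\beta)\in\mathcal F_m$.*

*Proof.* *Decomposition.* Realize the pair by a core $N$ with positive definite Gram matrices. Suppose that Hermitian matrices $X,Y$ satisfy
$$XN(i)=N(i)Y,\qquad i=1,\dots,m, \tag{5.2}$$
and are not both the same multiple of the identity. Their eigenspaces then split $N$ into a direct sum of smaller cores. Each summand has at least one row and one column, as the Gram matrices are positive definite.

Repeating this, we write $N$ as a direct sum of blocks for which (5.2) has only the scalar solutions. We diagonalize the Gram matrices of each block. This partitions the indices of $\alpha$ and of $\beta$ among the blocks.

Call a block *small* if it has at most $m-1$ rows and at most $m-1$ columns, and *large* otherwise. The rows of each large block form one class $K_t$. The rows of all small blocks, if there are any, together form one further class. A large block has at least $m+1$ rows and columns in total, and a small one has at least two. This gives (5.1).

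It remains to realize the perturbed values on each class.

*Large blocks.* Consider the map that sends a core of the size of the block to its two Gram matrices. It takes values in the real vector space of pairs of Hermitian matrices with equal traces. A pair $(X,-Y)$ is orthogonal to the image of its differential at the block $N$ if and only if
$$\operatorname{Re}\sum_i\operatorname{trace}\big(E(i)^H(XN(i)-N(i)Y)\big)=0\qquad\text{for all cores }E,$$
that is, if and only if (5.2) holds. Since only the scalar solutions exist, the differential maps onto that vector space. By the submersion theorem, all nearby pairs of Gram matrices with equal traces are attained. This includes the pair prescribed by $\xi$.

*Small blocks.* Let $\varepsilon_1,\dots,\varepsilon_q$ be the sums of $\xi$ over the rows of the individual small blocks. They add up to zero. Number the blocks so that the nonnegative $\varepsilon_t$ come first. Then
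$$D_t:=\varepsilon_1+\dots+\varepsilon_t\ge0,\qquad D_0=D_q=0 .$$
We construct a new core on the rows and columns of all small blocks. Its $m$-th slice has the entry $\sqrt{D_t}$ in the first row of block $t$ and the first column of block $t+1$, for $t=1,\dots,q-1$, and is zero elsewhere.

Subtract the squares of these entries from the prescribed values $\alpha+\xi$ and $\beta$. For small $\xi$, this leaves positive vectors $\alpha'$ and $\beta'$ on each block $t$. Their sums differ by $\varepsilon_t-D_t+D_{t-1}=0$. Denote the common sum by $\pi$.

Both vectors have length at most $m-1$, so the remaining $m-1$ slices suffice to realize them (cf. [14, Theorem 3.4]). Explicitly, number the rows and columns within the block consecutively, and index these slices by residues modulo $m-1$. Place $\sqrt{\alpha'_i\beta'_j/\pi}$ at position $(i,j)$ of slice $i+j$.

Every slice now has at most one nonzero entry in each row and each column. Both Gram matrices are therefore diagonal, and their entries are the prescribed ones. Taking the direct sum with the perturbed large blocks finishes the proof. ∎

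### 5.2 Necessary rank

**Definition 5.2** (General position). *The facets of a $k$-dimensional polytope are in general position if any $k+1$ of the affine functions that define them on its affine hull are linearly independent.*

For example, let $k\ge2$, and let $Z\subset\mathbb N$ have $f\ge k+1$ elements. Let $P_Z$ be the set of real polynomials of degree at most $k$ that are nonnegative on $Z$ and whose values at the $k+1$ smallest points of $Z$ sum to $1$. This is a rational polytope of dimension $k$. Each $t_0\in Z$ defines a facet, because $(t-t_0)^2$ vanishes at $t_0$ and is positive on the rest of $Z$. By the Vandermonde determinant, these $f$ facets are in general position.

For the remainder, fix a description of $\mathcal F_{m,r}$ by linear inequalities, and let $\Phi(m,r)$ be their number.

**Theorem 5.3** (Lower bound on the rank). *For $m,k\ge2$, there is a number $f_0$ with the following property. For every $d$, each $k$-dimensional face of $\mathcal P_{m,d}$ with at least $f_0$ facets, which are in general position, has rank at least $\frac{m+1}2k+1$.*

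Applied to $P_Z$ with $|Z|\ge f_0$, this proves the lower bound in (1.2).

*Proof.* Let $r$ be the largest integer below $\frac{m+1}2k+1$. Put $n:=k+1$, $\Phi:=\Phi(m,r)$ and $f_0:=2n+2\Phi$. Assume that a face as in the statement has rank at most $r$. Let $F$ be the corresponding face of $\mathcal C_{m,d}$, and let $V$ be its linear span, so that $\dim V=n$.

By Theorem 2.1, $F$ is cut out of $V$ by $\Phi$ inequalities per step. Assign each facet of $F$ to one step that supplies a defining inequality. Each step receives at most $\Phi$ facets.

Let $\mu$ be minimal such that the steps before $\mu$ receive at least $n$ facets. These steps receive at most $n-1+\Phi$ facets, and step $\mu$ receives at most $\Phi$. So the steps after $\mu$ also receive at least $n$ facets.

Choose $\lambda$ in the relative interior of $F$, and apply Lemma 5.1 to $(\lambda^{(\mu-1)},\lambda^{(\mu)})$. We claim that the subspace
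$$V_0:=\{v\in V\mid v^{(\mu-1)}(K_t)=0,\ t=1,\dots,s\}$$
is zero.

Let $v\in V_0$. For small $\varepsilon>0$, we have $\lambda\pm\varepsilon v\in F$. In particular, $v^{(\mu-1)}$ vanishes wherever $\lambda^{(\mu-1)}$ does. Consider the truncation
$$v':=(v^{(0)},\dots,v^{(\mu-1)},0,\dots,0).$$
The pairs of $\lambda\pm\varepsilon v'$ at steps before $\mu$ are those of $\lambda\pm\varepsilon v$. At steps after $\mu$, they are those of $\lambda$. At step $\mu$, they lie in $\mathcal F_m$ by Lemma 5.1. Thus $\lambda\pm\varepsilon v'\in\mathcal C_{m,d}$ by Theorem 2.1. Since $F$ is a face containing their midpoint, both points lie in $F$. Hence $v'\in V$.

The facet functions assigned to steps after $\mu$ involve only the bonds $\mu,\dots,d$, so they vanish on $v'$. There are at least $n$ of them, and general position gives $v'=0$. Likewise, the facet functions assigned to steps before $\mu$ vanish on $v-v'\in V$, so $v-v'=0$. This proves the claim.

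As $V_0$ is defined by $s$ equations, it follows that $s\ge n=k+1$. Now (5.1) yields $2r\ge(m+1)k+2$, contrary to the choice of $r$. ∎

### 5.3 Necessary order

Let $Z\subset\{1,\dots,\nu\}$. If we take the values at the $k+1$ smallest points of $Z$ as coordinates, then Lagrange interpolation presents $P_Z$ in the form (1.1) with $L=O_k(\log\nu)$. Theorem 4.4 therefore realizes $P_Z$ with rank at most $r_{k+1}$ and order $O_{m,k}(f\log\nu)$. At bounded rank, this cannot be improved in general.

**Theorem 5.4** (Lower bound on the order). *Let $m,k\ge2$, $r\geq1$, $f\ge4(k+2)$ and $\nu\ge f^2$. There is a set $Z\subset\{1,\dots,\nu\}$ of size $f$ such that $P_Z$ is affinely isomorphic to a face of $\mathcal P_{m,d}$ of rank at most $r$ only if*
$$d\ \ge\ \frac{f\log_2\nu}{4\,\Phi(m,r)}-1 .$$

*Proof.* An affine isomorphism between $P_Z$ and $P_{Z'}$ induces a projective transformation that maps the evaluation functionals at $Z$ to those at $Z'$. Any $k+2$ of these functionals form a projective frame. So for given $Z$, the set $Z'$ is determined by the images of $k+2$ fixed points of $Z$. The number of isomorphism classes is hence at least
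$$\binom\nu f\,\nu^{-(k+2)}\ \ge\ \nu^{f/2-(k+2)}\ \ge\ \nu^{f/4}.$$

On the other hand, a face of $\mathcal P_{m,d}$ of rank at most $r$ is determined by which of the $d\,\Phi(m,r)$ inequalities are tight on it. All orders $d\le D$ together thus provide at most $2^{(D+1)\Phi(m,r)}$ such faces. If they cover all classes, then $(D+1)\,\Phi(m,r)\ge\frac f4\log_2\nu$. ∎

## 6 Conclusions and outlook

The decoupling of TT-feasibility makes the inequalities local, but it leaves no restriction on the faces other than rationality. For every mode size $m\geq2$, a train of sufficient length realizes each rational polytope of dimension $k\ge2$ at rank $\frac{m+1}{2}k+O(m)$, and no smaller rank suffices for all of them. Any general vertex description must therefore contain the vertex enumeration of arbitrary rational polytopes, although the construction only uses pairs realized by direct sums of stars.

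Two questions remain open. The bounds in (1.2) differ by $2m$, so that for $m=2$ and polygons we only know $4\le\rho(2,2)\le8$. Further, our construction needs a long train, and Theorem 5.4 shows this to be necessary only at bounded rank. We do not know whether the cones $\mathcal F_{m,r}$ of a single pair become universal as $r$ grows.
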